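\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title[A Short Proof of Stability in the Perturbed Chemostat]
{A Short Proof of the Stability of a Periodic Chemostat Solution
under Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a chemostat with one species and one nutrient, in
normalized variables, with Monod growth rate $mS/(a+S)$ where
$m>4a+1$. Mazenc, Malisoff and De Leenheer chose a periodic dilution
rate under which all positive solutions approach a given sinusoidal
solution. They proved that the tracking error, with the species
measured on a logarithmic scale, is input-to-state stable for small
disturbances of the dilution rate and the input nutrient
concentration. Biologically, small errors in the pump or the feed
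cannot wash the species out, and they distort its long term
oscillation only slightly. We give a short, self-contained proof of
this theorem. It has no case distinctions and reduces the problem to
one scalar linear differential inequality. It also yields a linear
gain, and it admits disturbances with components of size up to
$a/(64(a+1))$, a range that strictly contains the original one.
\end{abstract}

\maketitle

\section{Introduction}

A chemostat is a well-mixed vessel in which organisms grow on a
continuously supplied nutrient. It is a standard model in microbial
ecology and bioprocess engineering \cite{SW95}. For a single species,
after the input nutrient concentration and the yield are scaled to
one, the equations are
\begin{equation}\label{model}
\left\{\begin{array}{rcl}
\dot S&=&D(t)(1-S)-\mu(S)x\\[.3em]
\dot x&=&x(\mu(S)-D(t))
\end{array}\right.
\end{equation}
on $\mathcal X=(0,\infty)^2$. Here $S$ is the nutrient level, $x$ the
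species level, $\mu$ the growth rate, and $D$ the dilution rate.
Mazenc, Malisoff and De Leenheer \cite{MMD07} studied the following
question.

\begin{itemize}
\item[]{\bf Biological Problem:} Choose $D(t)$ so that every culture
settles into a prescribed oscillation, and estimate how far small
errors in the pump speed and in the feed can push it from that
oscillation.
\end{itemize}

Their main theorem answers it by an input-to-state stability (ISS)
estimate, for the Monod growth rates and the sinusoidal oscillation
recalled below and for disturbances under an explicit bound. Our
purpose is to give a simpler proof of that theorem.

Section \ref{review} compares our argument with earlier work.
Sections \ref{track} and \ref{define} recall the reference trajectory
and the definitions. The theorem is stated in Section \ref{thm},
discussed in Section \ref{discuss}, and proved in Section \ref{main}.
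Section \ref{several} applies the same calculation when weaker
competitors are present. Section \ref{example} evaluates the constants
in an example, and Section \ref{concl} concludes.

\section{Earlier Work and Comparison with Our Proof}\label{review}

Much is known about convergence in time-varying single species
chemostats. Ellermeyer, Pilyugin and Redheffer \cite{EPR01} showed
that, under a bounded continuous nutrient input, the long term
behavior of positive solutions does not depend on their initial
values. Rodriguez Cartabia and Sep\'ulveda Oehninger \cite{RS23}
obtained an exponentially attracting periodic solution for persistent
periodic chemostats, allowing a delay in growth. These results compare
solutions driven by the same inputs, whereas ISS compares a disturbed
solution with an undisturbed one. Tracking with two species is treated
in \cite{MMH08}.

On the control side, Chaillet, Angeli and Ito showed that a Lyapunov
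function with an increasing but bounded decay rate gives ISS for small
inputs together with integral ISS \cite{CAI14a}, and that this
combined property is preserved in cascades \cite{CAI14b}. This is the
mechanism at work here. The property itself only asserts that some
input threshold exists, while the theorem of \cite{MMD07} prescribes
one.

The only proof of that theorem known to us is the original one. It
uses the errors $\tilde z=S+x-1$ and $\tilde\xi=\ln(x/x_r)$, where
$x_r$ is the reference species level, and a Lyapunov function
\[
\exp\big(e^{\tilde\xi}-\tilde\xi-1+{\rm const}\cdot\tilde z^2\big)-1 .
\]
Young's inequality is applied three times to remove cross terms. The
argument splits into two cases according to the size of $S+x$, and
then into two more according to the size of the error. Two further
constants come from bounds on a compact set, and an appendix converts
the decay inequality into the ISS estimate.

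We make two changes. First, we differentiate $|\tilde\xi|$, so that
$\tilde z$ and the disturbance enter additively with bounded
coefficients and there are no cross terms. Second, we solve the linear
equation for $\tilde z$ and put only its decaying transient into the
Lyapunov function. The resulting function $W$ decays at a rate
proportional to $1-e^{-W}$, so $e^W-1$ satisfies a single linear
inequality on the whole state space.

The individual devices are known. The linear equation for $S+x$ is
classical \cite{SW95}. The coordinates $(\tilde z,\tilde\xi)$ and the
idea of exponentiating come from \cite{MMD07}. Absolute differences of
logarithms are standard Lyapunov functions for periodic
Lotka--Volterra systems; see Gopalsamy \cite{G85}. Dominating a stable
subsystem by a scalar auxiliary signal is familiar in robust adaptive
control \cite{JP98}. Our contribution is to combine these into a short
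proof, which invokes no result from the works cited.

\section{The Reference Trajectory}\label{track}

As in \cite{MMD07}, we take
\begin{equation}\label{mu}
\mu(S)=\frac{mS}{a+S},\qquad a>0,\quad m>4a+1,
\end{equation}
\begin{equation}\label{ref}
x_r(t)=\tfrac12+\tfrac14\cos t,\qquad S_r(t)=1-x_r(t),
\end{equation}
\begin{equation}\label{D}
D(t)=\mu(S_r(t))-\frac{\dot x_r(t)}{x_r(t)}
=\mu(S_r(t))+\frac{\sin t}{2+\cos t}.
\end{equation}
Then $(S_r,x_r)$ solves (\ref{model}), and both components lie in
$[\frac14,\frac34]$. We use the two constants
\[
p=\frac{m}{3(4a+1)}>\frac13,\qquad \theta=\frac{a}{a+1}<1 .
\]
Since $\mu(S_r)\ge\mu(\frac14)=3p$ and $\sqrt3\,|\sin t|-\cos t\le2$,
we have
\begin{equation}\label{Dlow}
D(t)\ \ge\ 3p-\frac1{\sqrt3}\ >\ p+\frac23-\frac1{\sqrt3}
\ >\ p+\frac1{64}.
\end{equation}

\section{Definitions and Statement of the Problem}\label{define}

A disturbance $u_1$ of the dilution rate and a disturbance $u_2$ of
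the input concentration turn (\ref{model}) into
\begin{equation}\label{pert}
\left\{\begin{array}{rcl}
\dot S&=&[D(t)+u_1(t)](1+u_2(t)-S)-\mu(S)x\\[.3em]
\dot x&=&x[\mu(S)-D(t)-u_1(t)].
\end{array}\right.
\end{equation}
Given $\bar u>0$, let $\mathcal U$ be the set of measurable functions
$u=(u_1,u_2):[0,\infty)\to[-\bar u,\bar u]^2$. We write $|\cdot|$ for
the Euclidean norm and $|u|_\infty$ for the essential supremum of
$|u|$. Solutions are locally absolutely continuous, and relations
involving derivatives are meant almost everywhere. The tracking error
of a solution in $\mathcal X$ is
\[
y(t)=\big(S(t)-S_r(t),\ \ln x(t)-\ln x_r(t)\big).
\]

The class $\mathcal K_\infty$ consists of the increasing
homeomorphisms of $[0,\infty)$. A continuous function $\beta$ on
$[0,\infty)^2$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is
in $\mathcal K_\infty$ and each $\beta(s,\cdot)$ is nonincreasing with
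limit zero. The problem is to establish the following property, whose
general form is due to Sontag \cite{S89}.

\begin{definition}
The tracking error is \emph{input-to-state stable} if there are
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\begin{equation}\label{ISS}
|y(t)|\le\beta(|y(t_o)|,t-t_o)+\gamma(|u|_\infty)
\end{equation}
whenever $t\ge t_o\ge0$, $u\in\mathcal U$, and
$(S(t_o),x(t_o))\in\mathcal X$.
\end{definition}

The disturbance bound assumed in \cite{MMD07} is
\begin{equation}\label{old}
0<\bar u<\min\left\{\frac{C_1}{\sqrt{8(1+2c\kappa C_1)}},\
\frac{D_o}{2}\right\},
\end{equation}
where $D_o=\frac{m}{4a+1}-1$ and $\bar D=1+\frac{3m}{4a+3}$ are lower
and upper bounds for $D$, and
\begin{gather*}
c=8\Big(\frac12+\frac{\bar D}{D_o}\Big)^2,\qquad
\kappa=4+\max\Big\{\frac{112m}{4a+1},\
\frac{16m(4a+3)(a+2)}{a(4a+1)^2}\Big\},\\
C_1=\min\Big\{1,\ \frac{\kappa}{200},\
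\frac{ma}{2(4a+3)(a+2)}\Big\}.
\end{gather*}
We need $c$, $\kappa$ and $C_1$ only to check that our hypothesis
covers (\ref{old}).

\section{Statement of Theorem}\label{thm}

\begin{theorem}\label{iss}
Let $\mu$, $(S_r,x_r)$ and $D$ be as in (\ref{mu})--(\ref{D}), and let
\begin{equation}\label{new}
0<\bar u\le\theta/64 .
\end{equation}
For all $t_o\ge0$ and $u\in\mathcal U$, every solution of (\ref{pert})
that starts in $\mathcal X$ at time $t_o$ is defined and remains in
$\mathcal X$ on $[t_o,\infty)$. The ISS estimate (\ref{ISS}) holds
with
\[
\beta(s,t)=2\big[\exp\big(53(e^s-1)\big)-1\big]e^{-p\theta t/4},
\qquad \gamma(r)=\frac{129}{\theta}\,r .
\]
Moreover, every $\bar u$ that satisfies (\ref{old}) satisfies
(\ref{new}).
\end{theorem}

\section{Discussion on Theorem \ref{iss}}\label{discuss}

\begin{remark}
Theorem \ref{iss} contains both assertions of the main theorem of
\cite{MMD07}, invariance and ISS, for all the parameters, initial data
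and disturbances allowed there. The gain obtained in \cite{MMD07} is
of order $\sqrt r$ near $r=0$. The linear gain says that the long term
error is at most proportional to the size of the disturbance.
\end{remark}

\begin{remark}
The statement in the arXiv version of \cite{MMD07} writes the first
argument of $\beta$ as $|(S(t_o),x(t_o))|$. This must be read as the
size of the initial error. Indeed, at $t=t_o$ with $u=0$ and
$S(t_o)=1$, the left side of (\ref{ISS}) is unbounded as $x(t_o)\to0$,
while $|(S(t_o),x(t_o))|$ stays bounded. The appendix of \cite{MMD07}
does use the initial error, in the form
$s=|(\tilde\xi(t_o),\tilde z(t_o))|$. Our estimate also holds with
this $s$ and the same $\beta$, because then $W(t_o)\le27s$ in Step 3
below.
\end{remark}

\section{Proof of Theorem \ref{iss}}\label{main}

Fix $t_o$, $u\in\mathcal U$, and an initial value in $\mathcal X$. Let
$[t_o,T)$ be the maximal interval of existence of the solution in
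$\mathcal X$. Set
\[
\tilde z=S+x-1,\qquad \tilde\xi=\ln(x/x_r),\qquad
\delta=\max\{|u_1|_\infty,|u_2|_\infty\}\le\theta/64 .
\]
Let $\sigma(r)=1-e^{-r}$. On $[0,\infty)$, this function takes values
in $[0,1)$ and has Lipschitz constant $1$. The difference
$x-x_r=x_r(e^{\tilde\xi}-1)$ has the sign of $\tilde\xi$, and
\begin{equation}\label{xx}
\tfrac14\sigma(|\tilde\xi|)\ \le\ |x-x_r|\ \le\ e^{|\tilde\xi|}-1 .
\end{equation}
Recall also that $\frac{d}{dt}|f|={\rm sgn}(f)\dot f$ almost
everywhere when $f$ is absolutely continuous.

\medskip
\noindent\underline{\emph{Step 1}}: \emph{Total mass and invariance.}
Put $b=D+u_1$, so that $b\ge p$ by (\ref{Dlow}). Adding the equations
(\ref{pert}) gives $\dot{\tilde z}=-b(\tilde z-u_2)$. Hence
$\frac{d}{dt}(|\tilde z|-\delta)\le-b(|\tilde z|-\delta)$, and so
\begin{equation}\label{z}
|\tilde z(t)|\le\rho(t)+\delta,\qquad\text{where}\quad
\rho(t)=|\tilde z(t_o)|\,e^{-p(t-t_o)} .
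\end{equation}
In particular, $S$ and $x$ are bounded. Also, $\dot x\ge-bx$ and
$\dot S\ge-(b+mx/a)S$. If $T$ were finite, the solution would
therefore stay in a compact subset of $\mathcal X$, contradicting
maximality. Thus $T=\infty$.

\medskip
\noindent\underline{\emph{Step 2}}: \emph{The species error.}
By (\ref{D}) and (\ref{pert}),
$\dot{\tilde\xi}=\mu(S)-\mu(S_r)-u_1$. Since
$S-S_r=\tilde z-(x-x_r)$, this reads
\[
\dot{\tilde\xi}=-k(x-x_r)+k\tilde z-u_1,\qquad\text{where}\quad
k=\frac{m}{a+S_r}\cdot\frac{a}{a+S}.
\]
The first factor of $k$ lies in $[4p,12p]$, because
$a+\frac14\le a+S_r\le3(a+\frac14)$. Since $0<S\le1+|\tilde z|$, the
second factor is at most $1$ and at least
$\theta/(1+|\tilde z|)\ge\theta-|\tilde z|$. Hence
$4p(\theta-|\tilde z|)\le k\le12p$. Multiplying the equation by
${\rm sgn}(\tilde\xi)$ and using (\ref{xx}), we get
\begin{equation}\label{key}
\frac{d}{dt}|\tilde\xi|
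\ \le\ -\frac k4\sigma(|\tilde\xi|)+k|\tilde z|+|u_1|
\ \le\ -p\theta\sigma(|\tilde\xi|)+13p|\tilde z|+|u_1| .
\end{equation}

\medskip
\noindent\underline{\emph{Step 3}}: \emph{The ISS estimate.}
Let
\[
W=|\tilde\xi|+26\rho,\qquad V=e^W-1=e^W\sigma(W).
\]
We combine (\ref{z}) and (\ref{key}) with $\dot\rho=-p\rho$ and
$|u_1|\le\delta\le3p\delta$, and then use
$\sigma(W)\le\sigma(|\tilde\xi|)+26\rho$, to obtain
\[
\dot W\ \le\ p\big[-\theta\sigma(|\tilde\xi|)-13\rho+16\delta\big]
\ \le\ p\Big[-\frac\theta2\sigma(W)+16\delta\Big].
\]
Multiply by $e^W=1+V$. Since $16\delta\le\theta/4$, the result is
\[
\dot V\le-\frac{p\theta}{4}V+16p\delta,\qquad\text{so}\qquad
V(t)\le V(t_o)e^{-p\theta(t-t_o)/4}+\frac{64\delta}{\theta}.
\]
By (\ref{xx}), (\ref{z}) and $W\le V$,
\[
|y|\ \le\ |\tilde z|+|\tilde\xi|+|x-x_r|\ \le\ \delta+W+V
\ \le\ \delta+2V .
\]
Finally, let $s=|y(t_o)|$. Then (\ref{xx}) gives
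$|\tilde z(t_o)|\le s+e^s-1$, so
\[
W(t_o)\le s+26(s+e^s-1)\le53(e^s-1).
\]
Since $\delta\le|u|_\infty$ and $\theta<1$, the last three displays
give (\ref{ISS}) with the stated $\beta$ and $\gamma$.

\medskip
\noindent\underline{\emph{Step 4}}: \emph{The original range.}
The constants in (\ref{old}) satisfy $c\ge18$,
$\kappa\ge48p/\theta$ and $C_1\le3p\theta/2$. These bounds follow from
$\bar D\ge D_o$, $4a+3\ge4a+1$ and $a+2\ge a+1$. Hence (\ref{old})
implies
\[
\bar u^2<\frac{C_1}{16c\kappa}\le\frac{\theta^2}{16\cdot18\cdot32}
=\Big(\frac{\theta}{96}\Big)^2,
\]
and (\ref{new}) follows. This proves the theorem.\qed

\section{Stability with Additional Species}\label{several}

Inequality (\ref{key}) uses only the equation for $x$ and the
positivity of $S$ and $x$. It therefore also recovers the result of
\cite{MMD07} on competitors that die out. Take $u=0$, and consider a
componentwise positive solution on $[0,\infty)$ of
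\[
\left\{\begin{array}{rcl}
\dot S&=&D(t)(1-S)-\mu(S)x-h,\qquad h=\sum_{i=1}^n\nu_i(S)x_i,\\[.3em]
\dot x&=&x(\mu(S)-D(t)),\\[.3em]
\dot x_i&=&x_i(\nu_i(S)-D(t)),\qquad i=1,\dots,n,
\end{array}\right.
\]
where each $\nu_i$ is continuous and increasing, $\nu_i(0)=0$, and
$\nu_i(1)<D_o$. We claim that $y$ and all the $x_i$ tend to zero
exponentially.

From $\dot S\le D(1-S)$ we get $\limsup_{t\to\infty}S(t)\le1$. Hence
each $x_i$ decays exponentially, and $0\le h(t)\le He^{-qt}$ for some
$H>0$ and $q\in(0,p)$. As $\dot{\tilde z}=-D\tilde z-h$ and $D\ge p$,
variation of constants gives
\[
|\tilde z(t)|\le\rho(t):=\Big(|\tilde z(0)|+\frac{H}{p-q}\Big)e^{-qt}.
\]
For $W=|\tilde\xi|+26(p/q)\rho$, inequality (\ref{key}) yields
\[
\dot W\le-p\theta\sigma(|\tilde\xi|)-13p\rho
\le-\frac{q\theta}{2}\sigma(W).
\]
Thus $V=e^W-1$ satisfies $\dot V\le-\frac12q\theta V$. As in Step 3,
$|y|\le2V$, which proves the claim.

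\section{Example}\label{example}

The simulation in \cite{MMD07} uses $m=10$ and $a=\frac12$. Then
$c=98$, $\kappa=4036/9$ and $C_1=1/5$, so the upper bound in
(\ref{old}) is about $5.3\times10^{-4}$. Our constants are $p=10/9$
and $\theta=1/3$. Theorem \ref{iss} allows
$\bar u=1/192\approx5.2\times10^{-3}$, with decay rate $5/54$ and gain
$\gamma(r)=387r$. We chose the numerical constants in the theorem to
keep the calculation short and have not optimized them.

\section{Conclusions}\label{concl}

For the Monod chemostat (\ref{mu})--(\ref{D}), the ISS theorem of
Mazenc, Malisoff and De Leenheer follows from the linear equation for
the total mass and one inequality for $|\ln(x/x_r)|$. The same
calculation gives a linear gain and a larger explicit disturbance
bound. In the absence of disturbances, it also gives exponential
convergence when the additional species of Section \ref{several} are
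present.

\end{document}
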